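\documentclass[10pt,technote,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\bf THEOREM}
\newtheorem{corollary}{\bf COROLLARY}
\newtheorem{lemma}{\bf LEMMA}
\newtheorem{definition}{\bf Definition}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Imm}{\operatorname{Im}}
\newcommand{\Exp}{\operatorname{Exp}}

\begin{document}
\title{Stable Permutation-Invariant Encoders: Point Clouds Embed in Hilbert Space with Subpolynomial Distortion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An encoder is information sufficient (IS) for every permutation-invariant model when it separates unordered point clouds. This exact property does not say how much information survives a small perturbation of the latent variable. We show that the worst-case mutual information loss (MIL) is determined by the bi-Lipschitz distortion of the encoder with respect to the $2$-Wasserstein distance. Our main result constructs, for clouds of $n$ points in any dimension, a permutation-invariant encoder into Hilbert space with distortion $\exp(O(\sqrt{\log n\log\log n}))=n^{o(1)}$. Nothing is assumed about the separation, the multiplicities or the diameter of the points. The best published bound we know is $O(n^2)$, and encoders that sort linear projections cannot do better than $\Omega(\sqrt n)$. The new encoder has several layers. Each layer amplifies the changes in local counts that are expensive to realize by transport, following a metric that a convex program adapts to the cloud.
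\end{abstract}

\section{Introduction}
Point clouds, molecules and neighborhoods in a graph are observed as lists $\x=(x_1,\ldots,x_n)$ of vectors whose order has no bearing on the label. A representation for such data should remove the order and retain everything else. Bloem-Reddy and Teh \cite{bloem} gave this principle a probabilistic form. Silva \emph{et al.} \cite{silva} expressed it through information measures: a model is predictive invariant precisely when a maximal invariant is information sufficient (IS). For permutations, their IS encoder is the empirical distribution of the cloud.

A neural decoder, however, receives a vector, and it receives that vector with finite precision. Sufficiency is unaffected by an injective change of the latent variable, no matter how ill-conditioned the change is. It is therefore natural to ask for a vector-valued encoder that preserves the \emph{distance} between unordered clouds. Up to normalization, this is the $2$-Wasserstein distance between their empirical distributions. Finding the least possible distortion is a basic problem of bi-Lipschitz invariant theory \cite{cahill,blum}.

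Sum pooling \cite{zaheer} can be injective, but it is not bi-Lipschitz \cite{amir}. Sorting linear projections does give bi-Lipschitz encoders \cite{balan}. The work closest to ours is that of Dym \emph{et al.} \cite{dym}, who prove two results about this family. First, it attains distortion $O(n^2)$ in every dimension, which extends a planar bound of Carri\`ere \emph{et al.} \cite{carriere}. Second, it cannot attain distortion below a multiple of $\sqrt n$. For arbitrary encoders, the distortion is unbounded in $n$ from dimension three on \cite{ann,cahill}. For general measures with moment bounds, bi-H\"older embeddings are available \cite{letrouit}. The $1$-Wasserstein distance has low-distortion embeddings into $\ell_1$ that are linear in multiscale counts \cite{charikar,indyk}. The $2$-Wasserstein distance is harder because the price of changing a count depends on the rest of the cloud.

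\subsection{Contributions}
Our main result (Theorem~\ref{th:main}) shows that a polynomial loss is avoidable. There is a permutation-invariant encoder with distortion $\exp(O(\sqrt{\log n\log\log n}))$, uniformly in the dimension. Our second result (Theorem~\ref{th:mil}) is elementary and gives the distortion an exact meaning in terms of mutual information loss (MIL). Together, they reduce the known amplification of latent noise from $O(n^4)$ to $n^{o(1)}$.

The construction draws on several earlier ideas. Multiscale counts come from \cite{charikar,indyk}. Our convex program combines matrix scaling \cite{sinkhorn} with an exponential potential like the one used for hop-constrained expander decompositions \cite{hrg}. Routing a signed measure through its smoothings at successive scales is familiar from oblivious transshipment \cite{zuzic}. Adding many local phases to detect a transport norm was suggested by the variance formula of Kipnis and Varadhan \cite{kv}. The balance between the number of layers and the gain per layer follows Ostrovsky and Rabani \cite{or}. The final reductions use random projection to very low dimension \cite{matousek} and the proximal map of convex clustering \cite{hocking}.

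\subsection{Organization}
Section~\ref{sec:pre} fixes the notation. Sections~\ref{sec:main} and \ref{sec:mil} state and interpret the two results. Section~\ref{sec:con} constructs the encoder, and Section~\ref{sec:sum} closes with a discussion. All proofs are in the Appendices.

\section{Preliminaries}
\label{sec:pre}
The observation space is $\mathcal X=(\mathbb R^d)^n$, with $\|\x\|^2=\sum_i|x_i|^2$. The label $Y$ takes values in a finite set. Logarithms are natural unless a base is shown.

\subsection{Distortion}
The distance between two unordered clouds is
\begin{equation}
\D(\x,\x')=\min_{\varsigma\in\mathbb S_n}\Big(\sum_{i=1}^n|x_i-x'_{\varsigma(i)}|^2\Big)^{1/2}.
\end{equation}
This is $\sqrt n$ times the $2$-Wasserstein distance between the empirical distributions.

\begin{definition}
A \emph{normalized invariant encoder} is a map $\eta$ from $\mathcal X$ to a separable Hilbert space such that $\|\eta(\x)-\eta(\x')\|\le\D(\x,\x')$. Its \emph{distortion} is
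\[
\Delta(\eta)=\sup_{\D(\x,\x')>0}\frac{\D(\x,\x')}{\|\eta(\x)-\eta(\x')\|}.
\]
\end{definition}

\subsection{Information Sufficiency and Information Loss}
Suppose that $U\to X\to Y$ is a Markov chain. The MIL of $U$ is
\[
I(X;Y|U)=H(Y|U)-H(Y|X).
\]
It is the excess cross-entropy of the best decoder based on $U$. An encoder $\eta$ is IS if the MIL of $\eta(X)$ is zero \cite{silva}.

\section{A Stable IS Encoder for Permutation-Invariant Models}
\label{sec:main}

\begin{theorem}\label{th:main}
There is an absolute constant $C$ such that, for all $n\ge3$ and $d\ge1$, some normalized invariant encoder $\eta$ on $(\mathbb R^d)^n$ satisfies
\begin{equation}
\Delta(\eta)\le\exp\big(C\sqrt{\log n\,\log\log n}\big).
\end{equation}
\end{theorem}
(The proof is given in Appendix~\ref{app:main}.)

Some comments on this result:
\begin{itemize}
\item[i)] The bound is $O(n^a)$ for every $a>0$. Hence the $\Omega(\sqrt n)$ barrier in \cite{dym} is a limitation of sorted projections and does not come from permutation invariance.
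\item[ii)] One encoder serves all pairs of clouds at all scales. Points may coincide, and no input distribution is involved.
\item[iii)] The encoder is a homeomorphism from the space of unordered clouds onto its image. Every permutation-invariant posterior therefore factors measurably through $\eta$, so $\eta$ is IS for the corresponding model.
\item[iv)] On any set of $N$ clouds, $O(\log N)$ latent coordinates suffice, at the price of a constant factor \cite{dasgupta}.
\end{itemize}

\section{Information Loss of a Perturbed Latent Variable}
\label{sec:mil}
Call a model \emph{$L$-regular} if $\mu_{Y|X}(y|\x)\propto\exp(s_y(\x))$, where every score $s_y$ is $L$-Lipschitz for $\D$. Call $U$ an \emph{$\epsilon$-perturbation} of $\eta(X)$ if $U\to X\to Y$ and $\mathbb E\|U-\eta(X)\|^2\le\epsilon^2$. This covers both quantization and random noise.

\begin{theorem}\label{th:mil}
For every normalized invariant encoder of finite distortion,
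\begin{equation}
\sup\frac{I(X;Y|U)}{L^2\epsilon^2}=\frac{\Delta(\eta)^2}{2}.
\end{equation}
The supremum is over $L,\epsilon>0$, all $L$-regular models, and all $\epsilon$-perturbations $U$.
\end{theorem}
(The proof is given in Appendix~\ref{app:mil}.)

\begin{corollary}
The encoder of Theorem~\ref{th:main} satisfies $I(X;Y|U)\le n^{o(1)}L^2\epsilon^2$ for every $L$-regular model and every $\epsilon$-perturbation. The bound is uniform in $d$, the number of labels and the distribution of $X$.
\end{corollary}

\section{The Multilayer Encoder}
\label{sec:con}
Consider two unit-separated groups of $n/2$ coincident points. Transferring one point between them costs $1$, yet it changes the square roots of the counts by only $O(n^{-1/2})$. If a dense chain of points joins the groups, the same change of counts is cheap. The encoder must amplify the change in the first case and not in the second, while varying slowly between the two cases.

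We store counts in complex phases, and each layer forms linear combinations of the previous phases. The coefficients depend on the cloud. This dependence costs a subpolynomial factor, but these costs \emph{add} across layers. Only a polylogarithmic factor is \emph{multiplied} at each layer.

\subsection{Conventions and the Bounded Case}
From now on $n$ exceeds a large absolute constant. Set
\begin{gather*}
\ell=\lceil\sqrt{\log n\log\log n}\rceil,\qquad k=\lceil(\log n)/\ell\rceil,\qquad r=2^\ell,\\
h=2^{-\lceil9\log_2n\rceil},\qquad J=1+\lceil40(\log_2n)/\ell\rceil,\qquad \varepsilon=n^{-17}.
\end{gather*}
We write $P$ for a bound of the form $(\log n)^C$, and $R$ for a bound of the form $e^{C\ell}$. The absolute constant $C$ may change between occurrences, and it never depends on the layer. Thus $r\le R$, $n^{1/k}\le R$ and $P^{O((\log n)/\ell)}\le R$. Also, $r$ exceeds any fixed power of $\log n$.

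Theorem~\ref{th:main} will be deduced from the following case.

\begin{theorem}\label{th:box}
There is a permutation-invariant map $F$ from $([0,1]^k)^n$ to a separable Hilbert space such that
\begin{align}
\|F(\x)-F(\x')\|&\le R\,\D(\x,\x'),\label{eq:up}\\
\D(\x,\x')^2&\le R\big(\|F(\x)-F(\x')\|^2+\varepsilon\big).\label{eq:low}
\end{align}
\end{theorem}
(The two inequalities are proved in Appendices~\ref{app:up} and \ref{app:low}.)

\subsection{Multiscale Counts}
Let $\Omega=[-4,4]^k$ and $V=h\mathbb Z^k\cap\Omega$. Put
\[
\mu=\sum_i\delta_{x_i}+h^2\,\mathrm{Unif}(\Omega).
\]
The second term only keeps the counts positive. For a measure $\xi$, we write $\xi(f)=\int f\,d\xi$. The total mass of a positive measure $m$ is $|m|$.

Let $b$ be the tensor-product cubic B-spline supported on $[-2,2]^k$. Its integer translates sum to one and reproduce affine functions, and $\sqrt b$ is $O(\sqrt k)$-Lipschitz. A \emph{cell} is a pair $Q=(t_Q,v_Q)$ with $t_Q\in\{1,\frac12,\ldots,h\}$ and $v_Q\in t_Q\mathbb Z^k$. There are $T=O(\log n)$ possible sides $t_Q$. Define
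\[
b_Q(z)=b\big((z-v_Q)/t_Q\big),\qquad n_Q=\mu(b_Q),\qquad \nu_Q=t_Q^2n_Q.
\]
Let $\Q$ be the set of cells for which $b_Q$ is not identically zero on $\Omega$. Let $\Q_0\subset\Q$ be the corresponding set for $[0,1]^k$. Note that $n_Q\ge e^{-P}$ on $\Q$.

The refinement mask $\mathsf m$ of $b$ is the $k$-fold tensor power of $(1,4,6,4,1)/8$, indexed by $\{-2,\ldots,2\}^k$. For $Q\in\Q_0$ with $t_Q<1$, let $\varpi_Q$ give mass $\mathsf m((v_Q-v)/t_Q)$ to each $v\in2t_Q\mathbb Z^k$. This is a probability measure on $V$ with mean $v_Q$. For $t_Q=1$, let $\varpi_Q=\delta_0$. Put
\[
a_Q=\delta_{v_Q}-\varpi_Q,\qquad \bar a_Q=\delta_{v_Q}+\varpi_Q.
\]
The refinement equation gives the telescoping identity
\begin{equation}\label{eq:tel}
\sum_{t_Q\ge t}b_Q(z)a_Q=\sum_{t_Q=t}b_Q(z)\delta_{v_Q}-\delta_0,\qquad z\in[0,1]^k.
\end{equation}

\subsection{Metrics Adapted to the Cloud}
Consider variables $1\ge\gamma^1_Q\ge\cdots\ge\gamma^J_Q\ge0$ for $Q\in\Q$. They define
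\[
g_j=h+\sum_{Q\in\Q}t_Q\gamma^j_Qb_Q,\qquad d_j(u,z)=\inf_{\text{paths from $u$ to $z$ in }\Omega}\ \int g_j.
\]
The metrics $d_j$ decrease with $j$, and $d_j(u,z)$ is concave in $\gamma^j$. We have $h\le g_j\le3$, and $g_j$ is $2T\sqrt k$-Lipschitz. With $G=16kT$, the oscillation of $g_j$ on $\Omega\cap\operatorname{supp}b_Q$ is at most $Gt_Q/2$.

Let $\rho_s=2^{s-1}h^2$ for $1\le s\le S$, where $S=O(\log n)$ is the first index with $\rho_S\ge24\sqrt k$. Then all distances $d_j$ are at most $\rho_S$. Put $m_*=h^2/|V|$ and $B=20\log(1/m_*)\le P$.

Given masses $m^j_u\in[m_*,n^2]$ for $u\in V$ and $1\le j\le J$, minimize
\begin{equation}\label{eq:prog}
\Psi=\sum_{j=1}^J\sum_{Q\in\Q}\nu_Q(\gamma^j_Q)^2
+\frac12\sum_{j=1}^J\sum_{s=1}^{S-1}\Big[\sum_{u,z\in V}\pi^j_s(u,z)+\sum_{u\in V}m^j_u(\alpha^j_{s,u}-B)^2\Big]
\end{equation}
over $\gamma$ and real variables $\alpha$, where
\[
\pi^j_s(u,z)=\exp\big(\alpha^j_{s,u}+\alpha^j_{s,z}-d_j(u,z)/\rho_s\big).
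\]
The objective is continuous, strictly convex and coercive in $\alpha$, so it has a unique minimizer. It rewards large distances and charges for lengths placed near the cloud.

The minimizer decides at which layer each cell is used. Write $[a]_0^1=\min\{1,\max\{0,a\}\}$. For $Q\in\Q_0$, set
\[
\tau^j_Q=\Big(\frac1{n_Q}\int\min\Big\{\frac{g_j}{Gt_Q},20\Big\}^2b_Q\,d\mu\Big)^{1/2},\qquad
\zeta^j_Q=[\tau^j_Q-1]_0^1,\qquad \omega^j_Q=[\tau^j_Q-8]_0^1,
\]
except that $\zeta^j_Q=1$ when $t_Q=h$. Also set $\zeta^0_Q=\omega^0_Q=1$. Both cutoffs decrease with $j$, and $\omega^j_Q>0$ implies $\zeta^j_Q=1$. By the choice of $G$,
\begin{equation}\label{eq:tau}
\big|\tau^j_Q-\min\{g_j(z)/(Gt_Q),20\}\big|\le\tfrac12\qquad(z\in\Omega\cap\operatorname{supp}b_Q).
\end{equation}
Finally, we require the masses to satisfy
\begin{equation}\label{eq:fix}
m^j=m_*\mathbf 1_V+\frac1r\Big(m^{j-1}+\sum_{Q\in\Q_0}\nu_Q(\zeta^{j-1}_Q)^2\,\bar a_Q\Big),\qquad m^0=0.
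\end{equation}

Call $\psi:\mathbb R^k\to\mathbb R$ \emph{admissible} if $|\nabla\psi|\le1$ on $\Omega$ and $\nabla\psi$ is $1/(16\sqrt k)$-Lipschitz. Put $\mathcal E(\psi)=\sum_i|\nabla\psi(x_i)|^2$.

\begin{lemma}\label{lm:metric}
For each cloud, (\ref{eq:prog}) and (\ref{eq:fix}) have a unique joint solution. It is permutation invariant and has the following properties.
\begin{itemize}
\item[i)] $|\alpha^j_{s,u}|\le B/2$ and $\sum_z\pi^j_s(u,z)=m^j_u(B-\alpha^j_{s,u})$.
\item[ii)] Let primes refer to a second cloud $\x'$. Each of the following sums, taken over all indices, is at most $R\|\x-\x'\|^2$:
\begin{gather*}
\sum(\sqrt\nu-\sqrt{\nu'})^2,\quad\sum(\sqrt m-\sqrt{m'})^2,\quad\sum(\sqrt\pi-\sqrt{\pi'})^2,\quad\sum\nu(\gamma-\gamma')^2,\\
\sum m(\alpha-\alpha')^2,\quad\sum(\sqrt\nu\,\zeta-\sqrt{\nu'}\zeta')^2,\quad\sum\nu(\omega-\omega')^2.
\end{gather*}
\item[iii)] $|m^j|\le n$ for all $j$, and $|m^J|\le P\varepsilon$.
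\item[iv)] For every admissible $\psi$,
\[
\sum_j\sum_{s<S}\frac1{\rho_s}\sum_{u,z}\pi^j_s(u,z)\big(|\psi(u)-\psi(z)|-d_j(u,z)\big)_+\le P\big(\mathcal E(\psi)+\varepsilon\big).
\]
\end{itemize}
\end{lemma}
(The proof is given in Appendix~\ref{app:metric}.)

\subsection{Routing Kernels}
Fix a layer $j$ and omit it from the notation. In this subsection and in Appendix~\ref{app:kernel}, $d$ stands for the metric $d_j$. Define Markov kernels on $V$ by
\[
A_s(u,z)=\frac{\pi_s(u,z)}{\sum_{z'}\pi_s(u,z')}\quad(s<S),\qquad A_S(u,z)=\frac{m_z}{|m|}.
\]
Let $M_s$ be the identity for $s\le0$, and let $M_s=M_{s-\ell}A_s$ for $1\le s\le S$. For a triple $e=(s,z,z')$ with $1\le s\le S$, put
\[
\kappa(u,e)=M_{s-1}(u,z)M_s(u,z'),\qquad\partial e=\delta_z-\delta_{z'},\qquad\bar\partial e=\delta_z+\delta_{z'}.
\]
Write $\kappa(\xi,e)=\sum_u\xi_u\kappa(u,e)$ and $p(e)=\kappa(m,e)$. Let $E_s$ be the set of triples of scale $s$ with $p(e)>0$, and let $E^j=\bigcup_sE_s$. These sets do not depend on the cloud. All rows of $M_S$ are equal, so telescoping gives
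\begin{equation}\label{eq:route}
\sum_{e\in E^j}\kappa(\xi,e)\,\partial e=\xi\qquad\text{whenever }\xi(V)=0.
\end{equation}
Put $\theta=(50B)^{-1/\ell}$ and $\beta(i)=\min\{1,(2\theta)^i\}$. Then $1/2<\theta<1$, $\theta^{-S}\le R$, and
\begin{equation}\label{eq:beta}
\min\{1,2^i\}\le\beta(i)\le R\,2^i\quad(i\ge-S),\qquad \theta^s\rho_s\,\beta(s'-s)\le\theta^{s'}\rho_{s'}.
\end{equation}
A dot denotes differentiation along a unit-speed segment of clouds. By Lemma~\ref{lm:metric}, the objects above are locally Lipschitz, so their derivatives exist almost everywhere on the segment.

\begin{lemma}\label{lm:kernel}
The kernels have the following properties.
\begin{itemize}
\item[i)] $mM_s\le Rm$. Moreover, $\sum_zM_s(u,z)e^{\Lambda d(u,z)}\le e^{4B\Lambda\rho_s}$ for $0\le\Lambda\le1/(2B\rho_s)$.
\item[ii)] If $1\le s'\le S$ and $d(u,v)\le P\rho_{s'}$, then for $e\in E_s$,
\[
|\kappa(u,e)-\kappa(v,e)|\le P\beta(s'-s)\big(\kappa(u,e)+\kappa(v,e)\big).
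\]
\item[iii)] There is $\F:V\to[0,\infty)$ with $m(\F)\le R$ such that $\sum_{e\in E_s}\dot\kappa(u,e)^2/\kappa(u,e)\le\F(u)$ for all $u$ and $s$. For $u,v$ as in ii), it also satisfies
\[
\sum_{e\in E_s}\frac{(\dot\kappa(u,e)-\dot\kappa(v,e))^2}{\kappa(u,e)+\kappa(v,e)}\le\beta(s'-s)^2\big(\F(u)+\F(v)\big).
\]
\end{itemize}
\end{lemma}
(The proof is given in Appendix~\ref{app:kernel}. Throughout, $0/0=0$.)

\subsection{The Layers}
The \emph{inputs} of layer $j$ are the triples in $E^{j-1}$, where $E^0=\emptyset$, and the cells in $\Q_0$. A triple keeps the scale and the values $p,\partial,\bar\partial$ that it had in layer $j-1$. A cell $Q$ is given the scale $s$ with $\rho_s=t_Q^2$, and
\[
p(Q)=\nu_Q(\zeta^{j-1}_Q)^2,\qquad\partial Q=\iota_Qa_Q,\qquad\bar\partial Q=\bar a_Q,\qquad\text{where }\iota_Q=\omega^{j-1}_Q-\omega^j_Q\ge0.
\]
For any triple or cell $e$ of scale $s$, put $c(e)=p(e)/\rho_s$ and $w(e)=\theta^sp(e)$. Since $\iota_Q>0$ forces $\zeta^{j-1}_Q=1$,
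\begin{equation}\label{eq:inj}
c(Q)\,\partial Q=(\omega^{j-1}_Q-\omega^j_Q)\,n_Qa_Q.
\end{equation}
For $e\in E^j$ of scale $s$ and an input $e'$ of scale $s'$, use the kernel $\kappa$ of layer $j$ to define
\[
K(e,e')=\frac{c(e')}{c(e)}\kappa(\partial e',e),\qquad
K_0(e,e')=\frac{c(e')}{c(e)}\beta(s'-s)\kappa(\bar\partial e',e),\qquad
\lambda^\pm=K_0+(\pm K)_+.
\]
Thus $\lambda^+-\lambda^-=K$.

For a vector $Z$ in a complex Hilbert space, the \emph{coherent state} \cite{partha} is the unit vector
\[
\Exp Z=e^{-\|Z\|^2/2}\bigoplus_{i\ge0}Z^{\otimes i}/\sqrt{i!}.
\]
With inner products linear in the second argument,
\begin{equation}\label{eq:fock}
\langle\Exp Z,\Exp Z'\rangle=\exp\big(-\tfrac12\|Z-Z'\|^2+\mathrm i\Imm\langle Z,Z'\rangle\big).
\end{equation}
Start from $\Phi_Q=e^{\mathrm i\log n_Q}\in\mathbb C$, and define recursively
\[
Z_e=\bigoplus_{e'}\Big(\sqrt{\lambda^+(e,e')}\,\Phi_{e'}\oplus\sqrt{\lambda^-(e,e')}\,\overline{\Phi_{e'}}\Big),\qquad\Phi_e=\Exp Z_e.
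\]
The encoder of Theorem~\ref{th:box} is
\begin{equation}\label{eq:F}
F(\x)=\bigoplus_{Q\in\Q_0}\sqrt{\nu_Q}\,\Phi_Q\ \oplus\ \bigoplus_{j=1}^J\bigoplus_{e\in E^j}\sqrt{w(e)}\,(\Phi_e\oplus Z_e).
\end{equation}

\section{Summary and Discussion}
\label{sec:sum}
\begin{itemize}
\item The order of a point cloud can be removed at a subpolynomial cost in conditioning (Theorem~\ref{th:main}).
\item All maximal invariants are equally sufficient. They differ once the latent variable is perturbed, and the distortion measures this difference exactly (Theorem~\ref{th:mil}).
\item Theorem~\ref{th:main} is an existence result with an infinite-dimensional latent space. We do not give a polynomial-time implementation, and we do not prove a matching lower bound.
\end{itemize}

\appendices
\section{Proof of Theorem~\ref{th:main}}
\label{app:main}
We assume Theorem~\ref{th:box}. Repeating every point $a$ times multiplies $\D$ by $\sqrt a$, because it leaves the empirical distributions unchanged. It is therefore enough to treat large $n$.

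\subsection{Removing the Bounded Domain and the Additive Error}
For $x\in\mathbb R^n$, let $\mathcal P_\lambda x$ minimize $\frac12|z-x|^2+\lambda\sum_{i<i'}|z_i-z_{i'}|$. This map commutes with permutations. Like every proximal map \cite{bc}, it satisfies
\begin{equation}\label{eq:firm}
|\mathcal P_\lambda x-\mathcal P_\lambda x'|^2+|(x-\mathcal P_\lambda x)-(x'-\mathcal P_\lambda x')|^2\le|x-x'|^2.
\end{equation}
Put $z=\mathcal P_\lambda x$ and $y=x-z$. Optimality gives $y_i=\lambda\sum_{i'\ne i}\xi_{ii'}$. Here $\xi$ is antisymmetric, $|\xi_{ii'}|\le1$, and $\xi_{ii'}=1$ when $z_i>z_{i'}$. Hence $|y_i|\le n\lambda$, and $z_i>z_{i'}$ implies $y_i-y_{i'}\ge2\lambda$. Consequently,
\begin{equation}\label{eq:gap}
|y_i-y_{i'}|<2\lambda\quad\Longrightarrow\quad y_i-y_{i'}=x_i-x_{i'}.
\end{equation}

Let $\mathcal P_\lambda$ act separately on the $k$ coordinates of a cloud in $(\mathbb R^k)^n$. Put $q=\lceil3\log_2n\rceil$. For $s\in\mathbb Z$, define
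\[
\x_s=\lim_{i\to\infty}\mathcal P_{2^{s-q}}\mathcal P_{2^{s-2q}}\cdots\mathcal P_{2^{s-iq}}\x,\qquad\y_s=\x_s-\mathcal P_{2^s}\x_s.
\]
The limit exists because the maps are nonexpansive and their displacements are summable. Moreover, $\|\x_s-\x\|\le2n\sqrt{nk}\,2^{s-q}$. Telescoping (\ref{eq:firm}) in each residue class modulo $q$ gives
\[
\sum_s\|\y_s-\y'_s\|^2\le q\|\x-\x'\|^2.
\]
Define
\[
F_s(\x)=2n2^s\Big[F\Big(\tfrac12\mathbf 1+\frac{\y_s}{2n2^s}\Big)-F\big(\tfrac12\mathbf 1\big)\Big],\qquad\widetilde F(\x)=\operatorname{sort}(\x)\oplus\bigoplus_{s\in\mathbb Z}F_s(\x),
\]
where $\operatorname{sort}$ sorts each coordinate separately. Then $\widetilde F(0)=0$, and $\widetilde F$ is permutation invariant and $R$-Lipschitz.

Let $D_0=\D(\x,\x')>0$, and choose $s$ with $10D_0\le2^s<20D_0$. Both $\|\x_s-\x\|$ and $\|\x'_s-\x'\|$ are at most $D_0/100$. Relabel $\x'$ so that
\[
\|\y_s-\y'_s\|=\D(\y_s,\y'_s)\le D_0.
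\]
Fix a coordinate, and let $x,x',y,y'\in\mathbb R^n$ be that coordinate of $\x_s,\x'_s,\y_s,\y'_s$. Choose a permutation $\varsigma$ minimizing $D_1=|\varsigma x-x'|$. This is the distance between the sorted vectors, and $D_1\le D_0$. By (\ref{eq:firm}),
\[
|\varsigma y-y|\le D_1+|y-y'|\le2D_0<2\cdot2^s.
\]
Now (\ref{eq:gap}) gives $\varsigma x-x=\varsigma y-y$, so $|x-x'|\le2D_1+|y-y'|$. Combining the coordinates,
\[
0.98D_0\le\|\x_s-\x'_s\|\le2\|\operatorname{sort}(\x)-\operatorname{sort}(\x')\|+0.04D_0+\D(\y_s,\y'_s).
\]
By (\ref{eq:low}), the last term is at most $R\|F_s(\x)-F_s(\x')\|+Rn2^s\sqrt\varepsilon$. Since $Rn2^s\sqrt\varepsilon\le D_0/100$, we obtain $D_0\le R\|\widetilde F(\x)-\widetilde F(\x')\|$.

\subsection{Removing the Restriction on the Dimension}
Let $\Gamma$ be a $k\times d$ matrix of independent $\mathcal N(0,1/k)$ entries. Map $\x$ to the function $\Gamma\mapsto\widetilde F(\Gamma x_1,\ldots,\Gamma x_n)$ in the Hilbert-valued $L^2$ space. This map is invariant, and it is $R$-Lipschitz because $\mathbb E|\Gamma v|^2=|v|^2$.

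For $0<a<1$, the chi-square lower tail bound \cite{dasgupta} gives $\mathbb P(|\Gamma v|<a|v|)\le(a\sqrt e)^k$. Take $a=(2n^2)^{-1/k}/\sqrt e\ge1/R$. With probability at least $1/2$, all $n^2$ vectors $v=x_i-x'_{i'}$ satisfy $|\Gamma v|\ge a|v|$. On this event the projected clouds are at distance at least $a\D(\x,\x')$. This gives a lower Lipschitz bound $1/R$, and rescaling finishes the proof. \hfill$\square$

\section{Proof of Theorem~\ref{th:mil}}
\label{app:mil}
Write $s_y=f_y\circ\eta$. Each $f_y$ is $L\Delta(\eta)$-Lipschitz on the image of $\eta$. It extends to the Hilbert space with the same constant by McShane's formula. Hoeffding's lemma gives
\[
D_{\rm KL}\big(\operatorname{softmax}(s)\,\|\,\operatorname{softmax}(s+a)\big)\le\tfrac12\|a\|_\infty^2.
\]
Thus the decoder $\operatorname{softmax}(f(U))$ has excess cross-entropy at most $\frac12L^2\Delta(\eta)^2\epsilon^2$. This bounds $I(X;Y|U)$.

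Conversely, let $X$ be uniform on two clouds $\x,\x'$ at distance $D_0>0$. Take two labels with scores $s_1=-s_2=L(\D(\cdot,\x)-D_0/2)$. Let $U$ be the constant midpoint of $\eta(\x)$ and $\eta(\x')$, so that $\epsilon=\frac12\|\eta(\x)-\eta(\x')\|$. As $L\to0$,
\[
I(X;Y|U)=I(X;Y)=(1+o(1))L^2D_0^2/8.
\]
The ratio tends to $\frac12D_0^2/\|\eta(\x)-\eta(\x')\|^2$. Take the supremum over the pair. \hfill$\square$

\section{Proof of Lemma~\ref{lm:metric}}
\label{app:metric}

\subsection{The Program with Given Masses}
Differentiating (\ref{eq:prog}) in $\alpha$ gives the identity in i). Omit $j$ and $s$. If $\alpha_u>0$, then
\[
e^{2\alpha_u}=\pi(u,u)\le m_uB\le e^{B/10}.
\]
So every $\alpha_u$ is at most $B/20$. If $\alpha_u<0$, then $m_*\le|V|e^{\alpha_u+B/20}$, so $\alpha_u\ge-3B/20$. This proves i) for all permitted masses. Since $A_s(u,z)\le\pi(u,z)/\pi(u,u)\le e^{B-d_j(u,z)/\rho_s}$, we also have
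\begin{equation}\label{eq:mom}
\sum_zA_s(u,z)\,e^{d_j(u,z)/\rho_s}\le e^{2B}.
\end{equation}
This holds trivially for $s=S$.

Let $(\gamma,\alpha)$ and $(\gamma',\alpha')$ minimize the objectives $\Psi$ and $\Psi'$ with data $(\nu,m)$ and $(\nu',m')$. By concavity of the distances, the value of $\pi$ at their midpoint is at most $\sqrt{\pi\pi'}$. The value of $\Psi$ there is at least its minimum. Therefore
\[
\Psi(\gamma',\alpha')-\Psi(\gamma,\alpha)\ge\tfrac14\Big[\sum\nu(\gamma-\gamma')^2+\sum m(\alpha-\alpha')^2+\sum(\sqrt\pi-\sqrt{\pi'})^2\Big].
\]
Add the symmetric inequality. The sum of the left sides is at most
\[
2\sum|\nu-\nu'||\gamma-\gamma'|+2B\sum|m-m'||\alpha-\alpha'|.
\]
Using $|a-a'|\le|\sqrt a-\sqrt{a'}|\sqrt{2(a+a')}$ and Cauchy--Schwarz, we obtain
\begin{equation}\label{eq:stab}
\sum(\nu+\nu')(\gamma-\gamma')^2+\sum(m+m')(\alpha-\alpha')^2+\sum(\sqrt\pi-\sqrt{\pi'})^2
\le P\big(\|\sqrt\nu-\sqrt{\nu'}\|^2+\|\sqrt m-\sqrt{m'}\|^2\big).
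\end{equation}

\subsection{The Fixed Point and Its Stability}
The numbers $\sqrt{\nu_Q}$ and $\sqrt{\nu_Q}\,\tau^j_Q$ are the $L^2(\mu)$ norms of
\[
t_Q\sqrt{b_Q}\qquad\text{and}\qquad t_Q\sqrt{b_Q}\,\min\{g_j/(Gt_Q),20\}.
\]
Both functions are $P$-Lipschitz on $\Omega$. At any point, at most $4^kT$ of the $b_Q$ are nonzero. Hence $\|\sqrt\nu-\sqrt{\nu'}\|^2\le R\|\x-\x'\|^2$, and the same bound holds for $\sqrt\nu\,\tau$ when $\gamma$ is held fixed.

When the cloud is held fixed and $\gamma$ changes, the squared change of $\sqrt\nu\,\tau^j$ is at most
\begin{equation}\label{eq:g}
\sum_Q\int(g_j-g'_j)^2b_Q\,d\mu=T\int(g_j-g'_j)^2d\mu\le T^2\sum_Q\nu_Q(\gamma^j_Q-\gamma'^j_Q)^2.
\end{equation}
Here we used $\sum_Qb_Q=T$ on $\Omega$ and Cauchy--Schwarz. Since $\tau\le20$, both $|\sqrt\nu\,\zeta-\sqrt{\nu'}\zeta'|$ and $\sqrt\nu\,|\omega-\omega'|$ are bounded by a constant times
\[
|\sqrt\nu\,\tau-\sqrt{\nu'}\tau'|+|\sqrt\nu-\sqrt{\nu'}|.
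\]

Let $\mathcal T(\x,m)$ be the right side of (\ref{eq:fix}). Since $\sum_Q\nu_Q\le\frac43(n+1)$, this map preserves the range $[m_*,n^2]$. The preceding bounds, (\ref{eq:stab}), and the Euclidean triangle inequality give
\[
\big\|\sqrt{\mathcal T(\x,m)}-\sqrt{\mathcal T(\x',m')}\big\|^2\le\frac Pr\|\sqrt m-\sqrt{m'}\|^2+R\|\x-\x'\|^2.
\]
As $P/r<1/2$, the map is a contraction in the variable $\sqrt m$. Its unique fixed point satisfies $\|\sqrt m-\sqrt{m'}\|^2\le R\|\x-\x'\|^2$. Substituting this into the previous estimates proves ii). Uniqueness gives permutation invariance.

\subsection{Decay of the Masses}
The bound $|m^j|\le n$ follows from (\ref{eq:fix}) by induction. Put $N_j=\sum_{i\ge j}|m^i|$. For small $a>0$, multiply $\gamma^i$ by $1-a$ for all $i\ge j$. This is feasible, and the new distances are at least $(1-a)d_i$. Optimality as $a\downarrow0$, together with i) and (\ref{eq:mom}), gives
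\[
2\sum_Q\nu_Q(\gamma^j_Q)^2\le\frac12\sum_{i\ge j}\sum_{s<S}\sum_{u,z}\pi^i_s(u,z)\frac{d_i(u,z)}{\rho_s}\le PN_j.
\]
If $t_Q>h$ and $\zeta^j_Q>0$, then (\ref{eq:tau}) gives $g_j-h\ge t_Q$ on $\Omega\cap\operatorname{supp}b_Q$. Using (\ref{eq:g}) with $\gamma'=0$,
\[
\sum_Q\nu_Q(\zeta^j_Q)^2\le(n+1)h^2+PN_j.
\]
Hence $|m^{j+1}|\le\varepsilon+PN_j/r$. Summing over the later layers gives $N_{j+1}\le J\varepsilon+r^{-1/2}N_j$. Since $N_1\le Jn$ and $r^{-(J-1)/2}\le n^{-20}$, this proves iii).

\subsection{The Poincar\'e-Type Inequality}
Let $\psi$ be admissible. Mark a cell $Q\in\Q$ if $t_Q/2<|\nabla\psi(z)|\le t_Q$ for some $z\in\Omega\cap\operatorname{supp}b_Q$. On the support of a marked cell, $|\nabla\psi|\ge t_Q/4$. Thus
\[
\sum_{Q\text{ marked}}\nu_Q\le16T\int|\nabla\psi|^2d\mu\le16T\big(\mathcal E(\psi)+\varepsilon\big).
\]
Let $\tilde\gamma^j_Q=1$ on marked cells, and $\tilde\gamma^j_Q=\gamma^j_Q$ elsewhere. This choice is feasible. If $|\nabla\psi(z)|>h$, then all cells of the appropriate side with $b_Q(z)>0$ are marked. Therefore $\tilde g_j\ge\max\{g_j,|\nabla\psi|\}$ on $\Omega$, and
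\[
\tilde d_j(u,z)-d_j(u,z)\ge\big(|\psi(u)-\psi(z)|-d_j(u,z)\big)_+.
\]
At $\gamma+a(\tilde\gamma-\gamma)$, concavity shows that the distances are at least $d_j+a(\tilde d_j-d_j)$. Optimality as $a\downarrow0$ gives
\[
\frac12\sum_{j,s,u,z}\pi^j_s\,\frac{\tilde d_j-d_j}{\rho_s}\le2\sum_{j,Q}\nu_Q\gamma^j_Q(\tilde\gamma^j_Q-\gamma^j_Q)\le2J\sum_{Q\text{ marked}}\nu_Q.
\]
This proves iv). \hfill$\square$

\section{Proof of Lemma~\ref{lm:kernel}}
\label{app:kernel}

\subsection{Mass and Moments}
Symmetry of $\pi_s$ and Lemma~\ref{lm:metric} i) give $mA_s\le3m$. This also holds for $A_S$. The kernel $M_s$ has at most $1+S/\ell$ factors, so $mM_s\le Rm$. By (\ref{eq:mom}) and Jensen's inequality,
\begin{equation}\label{eq:mom2}
\sum_zA_s(u,z)e^{\Lambda d(u,z)}\le e^{2B\Lambda\rho_s}\qquad\big(0\le\Lambda\le1/(2B\rho_s)\big).
\end{equation}
The scales of the factors of $M_s$ sum to at most $2\rho_s$. Iterating (\ref{eq:mom2}) proves i).

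\subsection{Regularity in the Starting Point}
Fix $s$ and $z$, and let $f_i=(A_{s-i\ell}\cdots A_{s-\ell}A_s)(\cdot,z)$ whenever $s-i\ell\ge1$. We claim that $\log f_i$ is Lipschitz for $d$ with constant
\[
\Lambda_i=(50B)^{i+1}/\rho_s.
\]
For $i=0$, the definition of $A_s$ gives the constant $2/\rho_s$.

For the induction step, write $f=f_i$, $\Lambda=\Lambda_i$, $A=A_{s-(i+1)\ell}$ and $\rho=\rho_{s-(i+1)\ell}$. Then $\Lambda\rho=(50B/r)^{i+1}\le1/(8B)$. By (\ref{eq:mom2}) and Jensen's inequality,
\begin{equation}\label{eq:avg}
|\log Af-\log f|\le2B\Lambda\rho\le\tfrac14.
\end{equation}
This proves the required bound when $d(u,v)\ge\rho$. When $d(u,v)<\rho$,
\begin{align*}
|Af(u)-Af(v)|&=\Big|\sum_y\big(A(u,y)-A(v,y)\big)\big(f(y)-f(u)\big)\Big|\\
&\le(e^{2d(u,v)/\rho}-1)(e^{2B\Lambda\rho}-1)f(u)\le21B\Lambda\,d(u,v)f(u).
\end{align*}
Both $Af(u)$ and $Af(v)$ are at least $f(u)/2$. The claim follows.

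Now suppose that $d(u,v)\le P\rho_{s'}$ and $s>s'$. Put $i=\lfloor(s-s')/\ell\rfloor$. Then $M_s(\cdot,z)=M_{s-(i+1)\ell}f_i$, and $s-(i+1)\ell<s'$. By i), $|\log M_s(\cdot,z)-\log f_i|\le4B\Lambda_i\rho_{s'}$. Hence
\[
|\log M_s(u,z)-\log M_s(v,z)|\le P\Lambda_i\rho_{s'}\le P\beta(s'-s).
\]
It follows that
\begin{equation}\label{eq:hold}
|M_s(u,z)-M_s(v,z)|\le P\beta(s'-s)\big(M_s(u,z)+M_s(v,z)\big).
\end{equation}
This is also true, trivially, for all integers $s\le s'$. Adding the logarithmic bounds for $M_{s-1}$ and $M_s$ proves ii) when $s>s'+1$. In the other cases ii) is trivial, since $\beta(s'-s)\ge1/2$.

\subsection{Fisher Information}
Let $I_i(u)=\sum_z\dot A_i(u,z)^2/A_i(u,z)$. The chain rule for Fisher information gives $m(I_i)\le\sum\dot\pi_i^2/\pi_i$ for $i<S$, and $m(I_S)\le\sum\dot m^2/m$. Both are at most $R$ by Lemma~\ref{lm:metric} ii). Thus $\F_0=\sum_{i=1}^SM_{i-\ell}I_i$ satisfies $m(\F_0)\le R$.

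Fix $s$. For $1\le i\le s$ with $i\equiv s\pmod\ell$, put
\[
C_i=A_iA_{i+\ell}\cdots A_s,\qquad C_i^\circ=\dot A_iA_{i+\ell}\cdots A_s.
\]
Then $M_s=M_{i-\ell}C_i$ and $\dot M_s=\sum_iM_{i-\ell}C_i^\circ$. We claim that
\begin{equation}\label{eq:C}
\sum_zC_i^\circ(y,z)^2/C_i(y,z)\le R\,4^{i-s}I_i(y).
\end{equation}
For $i=s$, this is the definition of $I_s$. For $i<s$, let $f=(A_{i+\ell}\cdots A_s)(\cdot,z)$. Its log-Lipschitz constant $\Lambda$ satisfies $\Lambda\rho_i\le\min\{1/(8B),R2^{i-s}\}$. The rows of $\dot A_i$ sum to zero. Therefore Cauchy--Schwarz, (\ref{eq:mom2}) and (\ref{eq:avg}) give
\[
(\dot A_if(y))^2\le I_i(y)\sum_{y'}A_i(y,y')\big(f(y')-f(y)\big)^2\le P(\Lambda\rho_i)^2I_i(y)\,C_i(y,z)^2.
\]
Dividing by $C_i(y,z)$ and summing over $z$ proves (\ref{eq:C}).

Let $\xi$ be a signed measure and $\bar\xi$ a positive measure with $|\xi M_{i-\ell}|\le a\,\bar\xi M_{i-\ell}$ pointwise. Cauchy--Schwarz and (\ref{eq:C}) give
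\[
\sum_z\frac{(\xi M_{i-\ell}C_i^\circ)(z)^2}{(\bar\xi M_s)(z)}\le Ra^24^{i-s}\,\bar\xi(M_{i-\ell}I_i).
\]
Taking $\xi=\bar\xi=\delta_u$ and $a=1$, and summing over $i$, yields
\begin{equation}\label{eq:f1}
\sum_z\dot M_s(u,z)^2/M_s(u,z)\le R\F_0(u).
\end{equation}
For $\xi=\delta_u-\delta_v$ and $\bar\xi=\delta_u+\delta_v$, (\ref{eq:hold}) and (\ref{eq:beta}) allow $a=R2^{s'-i}$. This yields
\begin{equation}\label{eq:f2}
\sum_z\frac{(\dot M_s(u,z)-\dot M_s(v,z))^2}{M_s(u,z)+M_s(v,z)}\le R\,4^{s'-s}\big(\F_0(u)+\F_0(v)\big).
\end{equation}

Take $\F=R\F_0$ with a large enough $R$. The first bound in iii) follows from (\ref{eq:f1}), since $\kappa(u,\cdot)$ is a product measure on $E_s$. It implies the second bound when $\beta(s'-s)\ge1/P$. In the remaining case, $s>s'+1$, and (\ref{eq:hold}) shows that rows $u$ and $v$ are within a constant factor of each other, both in $M_{s-1}$ and in $M_s$. Write
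\[
\dot M_{s-1}(u)\otimes M_s(u)-\dot M_{s-1}(v)\otimes M_s(v)
=\big(\dot M_{s-1}(u)-\dot M_{s-1}(v)\big)\otimes M_s(u)+\dot M_{s-1}(v)\otimes\big(M_s(u)-M_s(v)\big).
\]
Bound the first term by (\ref{eq:f2}), and the second by (\ref{eq:f1}) and (\ref{eq:hold}). The terms with the dot on $M_s$ are bounded in the same way. \hfill$\square$

\section{Proof of Theorem~\ref{th:box}: The Upper Bound}
\label{app:up}
The map $F$ is locally Lipschitz. Indeed, a coefficient $K_0$ that is not identically zero can vanish only when $\zeta^{j-1}_Q=0$. Near such a cloud, $K=0$ and $\sqrt{K_0}$ is $\zeta^{j-1}_Q$ times a locally Lipschitz function. It therefore suffices to prove $\|\dot F\|\le R$ almost everywhere on a unit-speed segment.

Put $\phi_e=\Imm\langle\Phi_e,\dot\Phi_e\rangle$, so that $\phi_Q=\dot n_Q/n_Q$. By (\ref{eq:fock}),
\begin{gather}
\|\dot\Phi_e\|^2=\|\dot Z_e\|^2+\phi_e^2,\qquad\phi_e=\Imm\langle Z_e,\dot Z_e\rangle=\sum_{e'}K(e,e')\phi_{e'},\label{eq:d1}\\
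\|\dot Z_e\|^2=\sum_{e',\pm}\Big[\lambda^\pm(e,e')\|\dot\Phi_{e'}\|^2+\frac{\dot\lambda^\pm(e,e')^2}{4\lambda^\pm(e,e')}\Big].\label{eq:d2}
\end{gather}
We use throughout that a nonnegative differentiable function has zero derivative where it vanishes. Fix a layer $j$. Sums over $e$ run over $E^j$, and sums over $e'$ run over its inputs.

\subsection{Rare Inputs}
We begin with crude bounds. The numbers $n_Q$ and $m_u$ are at least $e^{-P}$. So Lemma~\ref{lm:metric} ii) bounds the derivatives of $n_Q,m,\gamma,\alpha,\zeta,\omega$ by $e^P$. Since $g_j\ge h$, the same is true of the distances, and hence of the logarithmic derivatives of all nonzero $A_s(u,z)$, $\kappa(u,e)$ and $p(e)$. Also $\kappa(u,e)\le p(e)/m_*$ and $\beta\ge2^{-S}$, and there are at most $e^P$ triples and cells.

It follows that $\lambda^\pm$ and $(\dot\lambda^\pm)^2/\lambda^\pm$ are at most $e^Pp(e')$ when $e'$ is a triple. They are at most $e^P$ when $e'$ is a cell. Induction over the $J\le P$ layers in (\ref{eq:d1}) and (\ref{eq:d2}) gives $\|\dot\Phi_{e'}\|\le e^P$.

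We can therefore fix a power $P_0$ of $\log n$ with the following property. The triples $e'$ with $p(e')<e^{-P_0}$, which we call \emph{rare}, contribute at most $1$ to each $\|Z_e\|^2$ and at most $1$ to $\sum_ew(e)\|\dot Z_e\|^2$.

For a triple $e'=(s',z,z')$, Lemma~\ref{lm:kernel} i) in layer $j-1$ gives
\[
p(e')\exp\big(d_{j-1}(z,z')/(2B\rho_{s'})\big)\le e^4|m^{j-1}|.
\]
If $e'$ is not rare, then $d_j(z,z')\le d_{j-1}(z,z')\le P\rho_{s'}$.

For a cell with $\iota_Q>0$, we have $\omega^j_Q<1$. By (\ref{eq:tau}) and the Lipschitz bound on $g_j$, the support of $\bar a_Q$ then has $d_j$-diameter at most $Pt_Q^2$. The measure $a_Q$ is a convex combination of measures $\delta_u-\delta_v$ on this support, and $\bar a_Q$ is the same combination of the $\delta_u+\delta_v$. For a cell with $\iota_Q=0$, we have $K=\dot K=0$. Thus Lemma~\ref{lm:kernel} ii) gives
\begin{equation}\label{eq:KK}
|K(e,e')|\le PK_0(e,e')\qquad\text{for every input that is not rare.}
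\end{equation}

\subsection{Row and Column Sums}
By (\ref{eq:fix}) and Lemma~\ref{lm:kernel} i) in layer $j-1$,
\begin{equation}\label{eq:dom}
\sum_{e'}p(e')\,\bar\partial e'\le R\,m^j.
\end{equation}
Use this with the first inequality in (\ref{eq:beta}) for the rows. For the columns, use the second inequality in (\ref{eq:beta}) and $\sum_{e\in E_s}\kappa(\bar\partial e',e)=2$. We obtain
\begin{equation}\label{eq:rc}
\sum_{e'}K_0(e,e')\le R,\qquad\sum_ew(e)K_0(e,e')\le2S\,w(e').
\end{equation}
In particular, $\|Z_e\|^2\le R$ at every cloud.

\subsection{Derivatives of the Coefficients}
Cauchy--Schwarz, Lemma~\ref{lm:metric} ii) and Lemma~\ref{lm:kernel} iii) give
\begin{equation}\label{eq:pdot}
\sum_e\frac{\dot p(e)^2}{p(e)}+\sum_{e'}\frac{\dot p(e')^2}{p(e')}+\sum_Q\nu_Q\dot\iota_Q^2\le R.
\end{equation}
Set $\dot\iota_{e'}=0$ for triples, and abbreviate $\beta=\beta(s'-s)$. Let $e'$ be an input that is not rare. Using $\lambda^\pm\ge K_0$, the product rule, (\ref{eq:KK}) and Lemma~\ref{lm:kernel} ii),
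\[
\sum_\pm\frac{(\dot\lambda^\pm)^2}{\lambda^\pm}\le PK_0\Big[\frac{\dot p(e)^2}{p(e)^2}+\frac{\dot p(e')^2}{p(e')^2}+\dot\iota_{e'}^2\Big]
+P\,\frac{c(e')}{c(e)}\,\frac{\beta\,\dot\kappa(\bar\partial e',e)^2+\beta^{-1}\dot\kappa(\partial e',e)^2}{\kappa(\bar\partial e',e)}.
\]
In the last term the dot acts on the kernel only.

Multiply by $w(e)$ and sum. The first term contributes at most $R$, by (\ref{eq:rc}) and (\ref{eq:pdot}). For the second term, use Lemma~\ref{lm:kernel} iii) and the joint convexity of $(a,b)\mapsto a^2/b$. By (\ref{eq:beta}) and (\ref{eq:dom}), its contribution is at most
\[
P\sum_{e'}\sum_s\theta^s\rho_s\,\beta(s'-s)\,c(e')\,\bar\partial e'(\F)\le P\sum_{e'}p(e')\,\bar\partial e'(\F)\le R\,m^j(\F)\le R.
\]
Together with (\ref{eq:d2}), (\ref{eq:KK}) and (\ref{eq:rc}), this proves
\begin{equation}\label{eq:Z}
\sum_ew(e)\|\dot Z_e\|^2\le P\sum_{e'}w(e')\|\dot\Phi_{e'}\|^2+R.
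\end{equation}

\subsection{The Phases}
Induction on $j$, using (\ref{eq:d1}), (\ref{eq:route}) and (\ref{eq:inj}), gives the exact formula
\[
c(e)\phi_e=\kappa(\xi,e),\qquad\xi=\sum_{Q\in\Q_0}(1-\omega^j_Q)\,\dot n_Q\,a_Q.
\]
Write $\xi=\sum_i\xi_i$, where $\xi_i$ is the contribution of $x_i$. Put $\dot b_{Q,i}=\nabla b_Q(x_i)\cdot\dot x_i$. Let $t_i$ be the smallest side with $g_j(x_i)\le7Gt_i$. For cells with $b_Q(x_i)>0$, (\ref{eq:tau}) gives
\[
\omega^j_Q=0\ \text{ if }t_Q\ge t_i,\qquad\omega^j_Q=1\ \text{ if }t_Q\le t_i/4,\qquad\zeta^j_Q=1\ \text{ if }t_Q\in\{t_i,t_i/2\}.
\]
By (\ref{eq:tel}),
\[
\xi_i=\sum_{t_Q=t_i}\dot b_{Q,i}\,\delta_{v_Q}+\sum_{t_Q=t_i/2}(1-\omega^j_Q)\dot b_{Q,i}\,a_Q.
\]
This measure has total mass zero. Put $\bar\xi_i=\sum_{t_Q\in\{t_i,t_i/2\}}b_Q(x_i)\bar a_Q$. Its mass is $2$ or $4$. Its support contains that of $\xi_i$ and has $d_j$-diameter at most $Pt_i^2$. The Lipschitz bound on $\sqrt b$ and (\ref{eq:fix}) give, respectively,
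\begin{equation}\label{eq:xi}
\sum_u\frac{\xi_i(u)^2}{\bar\xi_i(u)}\le\frac{R|\dot x_i|^2}{t_i^2},\qquad\sum_it_i^2\bar\xi_i\le4r\,m^j.
\end{equation}

Let $\rho_{s_i}=t_i^2$ and $\beta=\beta(s_i-s)$. We claim that
\[
\sum_{e\in E_s}\frac{\kappa(\xi_i,e)^2}{\kappa(\bar\xi_i,e)}\le\frac{R\beta^2|\dot x_i|^2}{t_i^2}.
\]
If $\beta\ge1/P$, this follows from (\ref{eq:xi}) by Cauchy--Schwarz. Otherwise, Lemma~\ref{lm:kernel} ii) shows that $\kappa(\cdot,e)$ varies by a factor of at most $1+P\beta$ on the support of $\bar\xi_i$. Then $|\kappa(\xi_i,e)|\le P\beta\|\xi_i\|_1\kappa(\bar\xi_i,e)$, and the claim again follows from (\ref{eq:xi}).

Apply Cauchy--Schwarz over $i$, the second part of (\ref{eq:xi}), and $\rho_s\beta\le Rt_i^2$. This gives
\begin{equation}\label{eq:phase}
\sum_ew(e)\phi_e^2\le\sum_s\rho_s^2\sum_{e\in E_s}\frac{\kappa(\xi,e)^2}{p(e)}
\le4r\sum_{s,i}\frac{\rho_s^2}{t_i^2}\sum_{e\in E_s}\frac{\kappa(\xi_i,e)^2}{\kappa(\bar\xi_i,e)}\le R.
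\end{equation}

\subsection{Conclusion}
Let $U_j=\sum_{e\in E^j}w(e)\|\dot\Phi_e\|^2$, with $U_0=0$. By Lemma~\ref{lm:metric} ii), the cells satisfy $\sum_Q\nu_Q|\dot\Phi_Q|^2=\sum_Q\dot\nu_Q^2/\nu_Q\le R$. Equations (\ref{eq:d1}), (\ref{eq:Z}) and (\ref{eq:phase}) give
\[
U_j\le P\,U_{j-1}+R,
\]
with $P$ and $R$ independent of $j$. Hence $U_j\le JP^JR\le R$. Now differentiate (\ref{eq:F}). The bounds (\ref{eq:pdot}), $\|Z_e\|\le R$ and $\|\dot Z_e\|\le\|\dot\Phi_e\|$ give $\|\dot F\|\le R$. Permutation invariance then yields (\ref{eq:up}). \hfill$\square$

\section{Proof of Theorem~\ref{th:box}: The Lower Bound}
\label{app:low}
Unprimed quantities are evaluated at $\x$ and primed ones at $\x'$. The symbol $e'$ still denotes an input. Put $\mathsf f=\|F(\x)-F(\x')\|$. Since each $\Phi_e$ is a unit vector, $\sum(\sqrt w-\sqrt{w'})^2\le\mathsf f^2$. Using also $\|Z'_e\|\le R$ and $p\le Rw$,
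\begin{equation}\label{eq:feat}
\sum_{Q\in\Q_0}t_Q^2\big(\sqrt{n_Q}-\sqrt{n'_Q}\big)^2\le\mathsf f^2,\qquad\sum_j\sum_{e\in E^j}p(e)\|Z_e-Z'_e\|^2\le R\,\mathsf f^2.
\end{equation}

\subsection{A Telescoping Identity}
Put $\sigma_e=\Imm\langle\Phi_e,\Phi'_e\rangle\in[-1,1]$. For a cell, $\sigma_Q=\sin\log(n'_Q/n_Q)$. The elementary inequality $|e^a-1-\sin a|\le C(e^{a/2}-1)^2$ gives
\begin{equation}\label{eq:base}
|n'_Q-n_Q-n_Q\sigma_Q|\le C\big(\sqrt{n_Q}-\sqrt{n'_Q}\big)^2.
\end{equation}
For $e\in E^j$, put $\mathrm{err}_e=\sum_{e'}K(e,e')\sigma_{e'}-\sigma_e$. We claim that
\begin{equation}\label{eq:err}
|\mathrm{err}_e|\le R\min\{1,\|Z_e-Z'_e\|^2\}.
\end{equation}
The bound $R$ follows from $\sum_{e'}|K(e,e')|\le\|Z_e\|^2$. For the other bound, let $a=\Imm\langle Z_e,Z'_e\rangle$, so that $|a|\le R\|Z_e-Z'_e\|$. By (\ref{eq:fock}),
\[
|\sigma_e-a|\le\|Z_e-Z'_e\|^2+a^2.
\]
Next consider one component $z=\sqrt\lambda\,\Phi$ of $Z_e$, and the corresponding component $z'=\sqrt{\lambda'}\,\Phi'$ of $Z'_e$. Since $\Imm\langle z',\Phi'\rangle=0$,
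\[
\big|\Imm\langle z,z'\rangle-\lambda\Imm\langle\Phi,\Phi'\rangle\big|=|\sqrt{\lambda'}-\sqrt\lambda|\,\big|\Imm\langle z-z',\Phi'\rangle\big|\le\|z-z'\|^2.
\]
Summing over the components gives $|a-\sum_{e'}K(e,e')\sigma_{e'}|\le\|Z_e-Z'_e\|^2$. This proves (\ref{eq:err}).

By the definition of $K$ and (\ref{eq:route}),
\[
\sum_{e\in E^j}c(e)(\sigma_e+\mathrm{err}_e)\,\partial e=\sum_{e'}c(e')\sigma_{e'}\,\partial e'.
\]
Summing over $j$ and using (\ref{eq:inj}), we obtain
\begin{equation}\label{eq:id}
\sum_{Q\in\Q_0}(1-\omega^J_Q)\,n_Q\sigma_Qa_Q=\sum_{e\in E^J}c(e)\sigma_e\,\partial e+\sum_j\sum_{e\in E^j}c(e)\,\mathrm{err}_e\,\partial e.
\end{equation}

\subsection{Pairing with a Smooth Function}
Let $\psi$ be admissible, and let $\rho(e)=\rho_s$ for a triple of scale $s$. We first show that
\begin{equation}\label{eq:pay}
\sum_j\sum_{e\in E^j}p(e)\Big(\frac{|\partial e(\psi)|}{\rho(e)}-12B\Big)_+\le R\big(\mathcal E(\psi)+\varepsilon\big).
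\end{equation}
Under the measure $p$ on $E_s$, the two endpoints of $e$ are reached from a common point of law $m^j$ through the factors of $M_{s-1}$ and $M_s$. The scales $\rho_i$ of these factors sum to at most $3\rho_s$. So the term in parentheses is at most the sum, over the steps $u\to z$, of
\[
\rho_i^{-1}\big(|\psi(u)-\psi(z)|-4B\rho_i\big)_+.
\]
This expression vanishes for $i=S$. For $i<S$, it is at most
\[
\rho_i^{-1}\big(|\psi(u)-\psi(z)|-d_j(u,z)\big)_++e^{d_j(u,z)/\rho_i-4B}.
\]
The starting point of each step has law at most $Rm^j$, and $m^j_uA_i(u,z)\le\pi^j_i(u,z)$. Lemma~\ref{lm:metric} iv) therefore bounds the total of the first terms. By (\ref{eq:mom}), the second terms total at most $Rne^{-2B}\le R\varepsilon$. This proves (\ref{eq:pay}).

Pair (\ref{eq:id}) with $\psi$. By (\ref{eq:pay}), (\ref{eq:err}), (\ref{eq:feat}) and $|m^J|\le P\varepsilon$, the right side has absolute value at most $R(\mathsf f^2+\mathcal E(\psi)+\varepsilon)$.

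On the left side, $|a_Q(\psi)|\le Pt_Q^2$. For $t_Q<1$ this holds because $a_Q$ annihilates affine functions, and for $t_Q=1$ because $|\nabla\psi|\le1$. A cell with $\omega^J_Q>0$ has $\zeta^{J-1}_Q=1$. Hence, by (\ref{eq:fix}), replacing $1-\omega^J_Q$ by $1$ changes the left side by at most $Pr|m^J|\le R\varepsilon$. By (\ref{eq:base}) and (\ref{eq:feat}), replacing $n_Q\sigma_Q$ by $n'_Q-n_Q$ then changes it by at most $P\mathsf f^2$. Finally, (\ref{eq:tel}) and the reproduction of affine functions give
\[
\Big|\sum_Q(n'_Q-n_Q)a_Q(\psi)-\sum_i\big(\psi(x'_i)-\psi(x_i)\big)\Big|\le Pnh^2\le P\varepsilon.
\]
We conclude that, for some $R_1=e^{O(\ell)}$ and every admissible $\psi$,
\begin{equation}\label{eq:dual}
\sum_i\big(\psi(x'_i)-\psi(x_i)\big)\le R_1\big(\mathsf f^2+\mathcal E(\psi)+\varepsilon\big).
\end{equation}

\subsection{Choice of the Function}
Relabel $\x'$ so that the identity is an optimal matching, and put $D_0=\D(\x,\x')$. The pairs $(x_i,x'_i)$ are cyclically monotone. By Rockafellar's theorem \cite[Th.~24.8]{rock}, there is a closed proper convex function $f$ with $x'_i\in\partial f(x_i)$ for all $i$. Its Moreau envelope
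\[
f_1(z)=\min_y\big\{f(y)+\tfrac12|z-y|^2\big\}
\]
is convex, has a $1$-Lipschitz gradient \cite{bc}, and satisfies $\nabla f_1(x_i+x'_i)=x'_i$.

The function $\psi_0(z)=f_1(2z)-|z|^2$ therefore has a $2$-Lipschitz gradient. This gradient equals $x'_i-x_i$ at $(x_i+x'_i)/2$. Taylor's formula at these midpoints gives
\[
\sum_i\big(\psi_0(x'_i)-\psi_0(x_i)\big)\ge\tfrac12D_0^2,\qquad\mathcal E(\psi_0)\le4D_0^2,\qquad\sup_\Omega|\nabla\psi_0|\le11\sqrt k.
\]
Let $a=\min\{1/(32\sqrt k),1/(16R_1)\}$. Then $a\psi_0$ is admissible, and (\ref{eq:dual}) gives
\[
\tfrac a2D_0^2\le R_1(\mathsf f^2+\varepsilon)+\tfrac a4D_0^2.
\]
Since $1/a\le R$, this proves (\ref{eq:low}). \hfill$\square$

\begin{thebibliography}{99}
\bibitem{bloem} B. Bloem-Reddy and Y. W. Teh, ``Probabilistic symmetries and invariant neural networks,'' \emph{J. Mach. Learn. Res.}, vol. 21, 2020.
\bibitem{silva} J. F. Silva, V. Faraggi, C. Ramirez, A. Ega\~na, and E. Pavez, ``Understanding encoder-decoder structures in machine learning using information measures,'' arXiv:2405.20452, 2024.
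\bibitem{cahill} J. Cahill, J. W. Iverson, and D. G. Mixon, ``Towards a bilipschitz invariant theory,'' arXiv:2305.17241, 2023.
\bibitem{blum} B. Blum-Smith, H. Derksen, D. G. Mixon, Y. Qaddura, and B. Vose, ``Estimating the Euclidean distortion of an orbit space,'' arXiv:2506.04425, 2025.
\bibitem{zaheer} M. Zaheer, S. Kottur, S. Ravanbakhsh, B. P\'oczos, R. Salakhutdinov, and A. Smola, ``Deep sets,'' in \emph{NeurIPS}, 2017.
\bibitem{amir} T. Amir, S. J. Gortler, I. Avni, R. Ravina, and N. Dym, ``Neural injective functions for multisets, measures and graphs via a finite witness theorem,'' in \emph{NeurIPS}, 2023.
\bibitem{balan} R. Balan, N. Haghani, and M. Singh, ``Permutation-invariant representations with applications to graph deep learning,'' \emph{Appl. Comput. Harmon. Anal.}, 2025.
\bibitem{dym} N. Dym, M. Wellershoff, E. Tsoukanis, D. Levy, and R. Balan, ``Quantitative bounds for sorting-based permutation-invariant embeddings,'' arXiv:2510.22186, 2025.
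\bibitem{carriere} M. Carri\`ere, M. Cuturi, and S. Oudot, ``Sliced Wasserstein kernel for persistence diagrams,'' in \emph{ICML}, 2017.
\bibitem{ann} A. Andoni, A. Naor, and O. Neiman, ``Snowflake universality of Wasserstein spaces,'' \emph{Ann. Sci. \'Ec. Norm. Sup\'er.}, vol. 51, 2018.
\bibitem{letrouit} C. Letrouit and Q. M\'erigot, ``Embedding large subsets of Wasserstein spaces into Banach spaces,'' arXiv:2610.12029, 2026.
\bibitem{charikar} M. Charikar, ``Similarity estimation techniques from rounding algorithms,'' in \emph{STOC}, 2002.
\bibitem{indyk} P. Indyk and N. Thaper, ``Fast image retrieval via embeddings,'' in \emph{Workshop on Statistical and Computational Theories of Vision}, 2003.
\bibitem{sinkhorn} R. Sinkhorn, ``A relationship between arbitrary positive matrices and doubly stochastic matrices,'' \emph{Ann. Math. Statist.}, vol. 35, 1964.
\bibitem{hrg} B. Haeupler, H. R\"acke, and M. Ghaffari, ``Hop-constrained expander decompositions, oblivious routing, and distributed universal optimality,'' in \emph{STOC}, 2022.
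\bibitem{zuzic} G. Zuzic, G. Goranci, M. Ye, B. Haeupler, and X. Sun, ``Universally-optimal distributed shortest paths and transshipment via graph-based $\ell_1$-oblivious routing,'' in \emph{SODA}, 2022.
\bibitem{kv} C. Kipnis and S. R. S. Varadhan, ``Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions,'' \emph{Comm. Math. Phys.}, vol. 104, 1986.
\bibitem{or} R. Ostrovsky and Y. Rabani, ``Low distortion embeddings for edit distance,'' \emph{J. ACM}, vol. 54, 2007.
\bibitem{matousek} J. Matou\v sek, ``Bi-Lipschitz embeddings into low-dimensional Euclidean spaces,'' \emph{Comment. Math. Univ. Carolin.}, vol. 31, 1990.
\bibitem{hocking} T. D. Hocking, A. Joulin, F. Bach, and J.-P. Vert, ``Clusterpath: An algorithm for clustering using convex fusion penalties,'' in \emph{ICML}, 2011.
\bibitem{dasgupta} S. Dasgupta and A. Gupta, ``An elementary proof of a theorem of Johnson and Lindenstrauss,'' \emph{Random Structures Algorithms}, vol. 22, 2003.
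\bibitem{partha} K. R. Parthasarathy, \emph{An Introduction to Quantum Stochastic Calculus}. Birkh\"auser, 1992.
\bibitem{bc} H. H. Bauschke and P. L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. Springer, 2011.
\bibitem{rock} R. T. Rockafellar, \emph{Convex Analysis}. Princeton University Press, 1970.
\end{thebibliography}
\end{document}
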